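\documentclass[11pt]{article}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}

\begin{document}

\begin{center}
{\large\bf A short proof of consistency for the Smoluchowski-Kramers estimator}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short, self-contained proof of the theorem of He, Duan and Cheng on the strong consistency of a least squares estimator built from the Smoluchowski-Kramers approximation. The argument completes a square and bounds the noise, uniformly in the parameter, by a telescoping sum. It uses no $\Gamma$-convergence and no earlier consistency theorem, and it needs fewer moments. A harmonic oscillator shows why the order of the limits and the sampling mesh matter.
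\end{abstract}

\section{Introduction}
A particle of small mass, subject to friction and noise, approximately follows a first order stochastic equation. This is the Smoluchowski-Kramers approximation. He, Duan and Cheng \cite{HDC} estimated a parameter of the force by fitting the first order equation to the observed positions, and showed that the estimator is strongly consistent. Their proof imports two results: an adaptation of Nelson's small mass limit \cite{Nelson}, and Kasonga's consistency theorem for first order equations \cite{Kasonga}. The two are joined by $\Gamma$-convergence and equi-coercivity.

In this note we prove the whole statement without importing these results. Our tools are Gronwall's inequality, the ergodic theorem and the usual moment bound for an It\^o integral. The main difficulty is to control a stochastic integral almost surely and uniformly in the parameter. In drift estimation, such families of integrals have been handled by Fourier analysis \cite{PRR} and by empirical process theory \cite{vZ}. Here the parameter is real and the drift is Lipschitz in it, so adding up consecutive increments is enough. As a by-product, the moments of order greater than $16$, which \cite{HDC} adopts from \cite{Kasonga}, are replaced by one moment of order greater than $4$ and one second moment. Minimizers need not be unique.

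The underlying ideas are classical. Comparison with the true parameter, followed by a uniform law of large numbers, is the scheme of Wald \cite{Wald} and Jennrich \cite{Jennrich}, and \eqref{basic} is a version of the basic inequality of least squares \cite{vdG}. The telescoping bound is a discrete form of the one-dimensional Sobolev inequality. Lemma \ref{mass} is Nelson's limit, which we reprove by a variant of the usual variation of constants argument.

\section{Settings and assumptions}
Let $W$ be a $d$-dimensional Brownian motion, and let $x_0$ be a random vector in $\R^d$ independent of $W$. Fix $\gamma>0$, $\sigma\in\R$, $v_0\in\R^d$ and a continuous drift $b:\R^d\times\Theta\to\R^d$. The true parameter is $\vartheta^0\in\Theta$. The equation of motion with mass $\mu>0$ and its first order approximation are
\begin{align}
\mu\ddot x^\mu(t)&=b(x^\mu(t),\vartheta^0)-\gamma\dot x^\mu(t)+\sigma\dot W_t,
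&&x^\mu(0)=x_0,\quad \dot x^\mu(0)=v_0,\label{second}\\
\gamma\dot x(t)&=b(x(t),\vartheta^0)+\sigma\dot W_t,
&&x(0)=x_0.\label{first}
\end{align}
For each $n$, the position is recorded at deterministic times $0=t_1<\dots<t_n=T$, where $T=\Delta n^{1/2}$ and $\Delta>0$ is fixed. Write $\Delta_kt=t_{k+1}-t_k$, and $\Delta_ky=y(t_{k+1})-y(t_k)$ for a path $y$. The estimator $\vartheta_n^\mu$ is any minimizer over $\Theta$ of
\begin{equation}\label{objective}
F_n^\mu(\vartheta)=\sum_{k=1}^{n-1}
\frac{\|\Delta_kx^\mu-\gamma^{-1}b(x^\mu(t_k),\vartheta)\Delta_kt\|^2}{\Delta_kt}.
\end{equation}
Let $F_n$ be the same function with $x$ in place of $x^\mu$.

Two conventions are implicit in the statement of \cite[Theorem 3.4]{HDC}. First, the limit $\mu\to0$ is taken before $n\to\infty$, as in the proof given there. Second, the sampling becomes fine:
\begin{equation}\label{mesh}
\max_k\Delta_kt\to0\qquad\mbox{as }n\to\infty.
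\end{equation}
This is automatic for equally spaced times. Section \ref{example} shows that the theorem is false if either convention is dropped.

Our assumptions are the following.
\begin{itemize}
\item[A1.] The set $\Theta\subset\R$ is compact.
\item[A2.] For constants $K,L$ and a continuous function $C\ge0$,
\begin{align*}
&\|b(y,\vartheta)-b(z,\vartheta)\|\le K\|y-z\|,\qquad
\|b(y,\vartheta)\|^2\le L(1+\|y\|^2),\\
&\|b(y,\vartheta)-b(y,\varphi)\|\le C(y)|\vartheta-\varphi|
\end{align*}
whenever $y,z\in\R^d$ and $\vartheta,\varphi\in\Theta$. Moreover, $\E C(x_0)^m<\infty$ for some $m>4$.
\item[A3.] The solution $x$ of \eqref{first} is stationary and ergodic, and $\E\|x_0\|^2<\infty$.
\item[A4.] The function $D(\vartheta)=\big(\E\|b(x_0,\vartheta)-b(x_0,\vartheta^0)\|^2\big)^{1/2}$ vanishes only at $\vartheta^0$.
\end{itemize}
These are A1--A4 of \cite{HDC}, with weaker moment conditions in A2 and A3.

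We recall two textbook facts. By Birkhoff's ergodic theorem, A3 implies that $T^{-1}\int_0^Tg(x(t+\cdot))\,dt\to\E g(x)$ a.s.\ as $T\to\infty$, for each integrable functional $g$ of the path. By the Burkholder-Davis-Gundy and H\"older inequalities, for $m\ge2$ and progressively measurable $H$,
\begin{equation}\label{BDG}
\E\Big|\int_0^TH_t\cdot dW_t\Big|^m\le c_mT^{m/2-1}\int_0^T\E\|H_t\|^m\,dt
\end{equation}
whenever the right side is finite; see \cite[Section 1.7]{Mao}.

\section{Consistency}
Dividing $\mu$, $b$ and $\sigma$ by $\gamma$ changes neither the paths nor the objective functions, so we take $\gamma=1$. Set $x(t)=x_0$ for $t<0$, and let
\[
\omega_h(t)=\max_{0\le s\le h}\|x(t)-x(t-s)\|,\qquad
[f]_n=\Big(\frac1T\int_0^T\|f(t)\|^2\,dt\Big)^{1/2}.
\]
For a path $y$, the step function $\bar y$ equals $y(t_k)$ on $[t_k,t_{k+1})$. The three lemmas below deal in turn with the mass, the sampling and the noise.

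\begin{Lemma}\label{mass}
Almost surely, $x^\mu\to x$ uniformly on every interval $[0,T]$ as $\mu\to0$.
\end{Lemma}
\begin{proof}
Integrating \eqref{second} and \eqref{first} and subtracting, we get
\[
\mu\dot x^\mu+x^\mu=x+r,\qquad
r(t)=\mu v_0+\int_0^t\big(b(x^\mu(s),\vartheta^0)-b(x(s),\vartheta^0)\big)\,ds.
\]
With $r(t)=0$ for $t<0$, variation of constants gives $x^\mu(t)=\int_0^\infty e^{-u}(x+r)(t-\mu u)\,du$. Hence, for $0\le t\le T$,
\[
\|x^\mu(t)-x(t)\|\le\int_0^\infty e^{-u}\max_{0\le s\le T}\omega_{\mu u}(s)\,du
+\mu\|v_0\|+K\int_0^t\|x^\mu(s)-x(s)\|\,ds.
\]
The first term tends to $0$ by dominated convergence, because $x$ is bounded and uniformly continuous on $(-\infty,T]$. Gronwall's inequality finishes the proof.
\end{proof}

\begin{Lemma}\label{sampling}
Almost surely, $\delta_n:=[x-\bar x]_n\to0$ as $n\to\infty$.
\end{Lemma}
\begin{proof}
Fix $h>0$. By \eqref{mesh}, $\|x-\bar x\|\le\omega_h$ on $[0,T)$ for large $n$. For $t\ge h$, the variable $\omega_h(t)$ is a fixed functional of the path $x(t-h+\cdot)$. Equation \eqref{first} gives
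\[
\omega_h(h)\le\int_0^h\|b(x(s),\vartheta^0)\|\,ds+2|\sigma|\max_{0\le s\le h}\|W_s\|,
\]
so by A2 and A3, $\E\,\omega_h(h)^2$ is finite and is $O(h)$ as $h\to0$. The ergodic theorem yields $\limsup_n\delta_n^2\le\E\,\omega_h(h)^2$ a.s. Now let $h\to0$ along a sequence.
\end{proof}

\begin{Lemma}\label{noise}
Define
\[
M_n(\vartheta)=\frac{2\sigma}{T}\int_0^T\big(b(\bar x(t),\vartheta)-b(\bar x(t),\vartheta^0)\big)\cdot dW_t.
\]
Almost surely, $M_n^*:=\sup_{\vartheta\in\Theta}|M_n(\vartheta)|\to0$ as $n\to\infty$.
\end{Lemma}
\begin{proof}
The integral is a finite sum, so it is continuous in $\vartheta$. Each $\bar x(t)$ has the law of $x_0$. Thus A2 and \eqref{BDG} give
\[
\|M_n(\vartheta)-M_n(\varphi)\|_{L^m}\le c\,T^{-1/2}|\vartheta-\varphi|,
\]
with $c$ independent of $n$, $\vartheta$ and $\varphi$. Take points $\varphi_0<\dots<\varphi_l$ of $\Theta$, one of which is $\vartheta^0$. Since $M_n(\vartheta^0)=0$, the triangle inequality gives
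\[
\Big\|\max_j|M_n(\varphi_j)|\Big\|_{L^m}
\le\sum_{j=1}^l\|M_n(\varphi_j)-M_n(\varphi_{j-1})\|_{L^m}
\le c\,T^{-1/2}\operatorname{diam}\Theta.
\]
Let these finite sets increase to a dense subset of $\Theta$. By monotone convergence, $\E(M_n^*)^m=O(T^{-m/2})=O(n^{-m/4})$. As $m>4$, the series $\sum_n(M_n^*)^m$ has finite expectation, so its terms tend to $0$ a.s.
\end{proof}

\begin{Theorem}\label{main}
In the setting of Section 2, assume A1--A4. Almost surely, for every choice of the minimizers,
\[
\lim_{n\to\infty}\ \limsup_{\mu\to0}|\vartheta_n^\mu-\vartheta^0|=0.
\]
If each $F_n$ has a unique minimizer $\vartheta_n$, as in \cite{HDC}, then $\lim_{\mu\to0}\vartheta_n^\mu=\vartheta_n$, and so $\lim_{n\to\infty}\lim_{\mu\to0}\vartheta_n^\mu=\vartheta^0$ a.s.
\end{Theorem}
\begin{proof}
For fixed $n$, the sum \eqref{objective} is jointly continuous in $\vartheta$ and the $n$ observations. By Lemma \ref{mass} we may pass to the limit in $F_n^\mu(\vartheta_n^\mu)\le F_n^\mu(\vartheta)$, so every cluster point of $\vartheta_n^\mu$ as $\mu\to0$ minimizes $F_n$. Since $\Theta$ is compact, it remains to show that, almost surely, every sequence of minimizers $\vartheta_n$ of $F_n$ tends to $\vartheta^0$.

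Put $\beta=b(x,\vartheta^0)$ and $\beta_\vartheta=b(\bar x,\vartheta)$. Up to a term free of $\vartheta$, the function $F_n(\vartheta)$ equals $\int_0^T\|\beta_\vartheta\|^2dt-2\int_0^T\beta_\vartheta\cdot dx$. Substituting $dx=\beta\,dt+\sigma\,dW$ and completing the square, we find
\[
T^{-1}\big(F_n(\vartheta)-F_n(\vartheta^0)\big)
=[\beta_\vartheta-\beta]_n^2-[\beta_{\vartheta^0}-\beta]_n^2-M_n(\vartheta).
\]
The left side is nonpositive at $\vartheta_n$, so $[\beta_{\vartheta_n}-\beta]_n^2\le K^2\delta_n^2+M_n^*$. Let $D_n(\vartheta)=[b(x,\vartheta)-\beta]_n$. By the triangle inequality and Lemmas \ref{sampling} and \ref{noise},
\begin{equation}\label{basic}
D_n(\vartheta_n)\le K\delta_n+\big(K^2\delta_n^2+M_n^*\big)^{1/2}\to0.
\end{equation}

By the ergodic theorem, almost surely $D_n\to D$ on a countable dense subset of $\Theta$, and $[C(x)]_n$ is bounded in $n$. By A2, the functions $D_n$ and $D$ are Lipschitz with constants $[C(x)]_n$ and $\|C(x_0)\|_{L^2}$. Hence $D_n\to D$ uniformly on the compact set $\Theta$, and \eqref{basic} gives $D(\vartheta_n)\to0$. By A4, the only cluster point of $(\vartheta_n)$ is $\vartheta^0$.
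\end{proof}

\section{An example}\label{example}
This section is not needed for the proof. It explains the two conventions of Section 2. Consider a harmonic oscillator with
\[
d=\gamma=\sigma=\Delta=1,\qquad b(y,\vartheta)=-\vartheta y,\qquad
\Theta=[\tfrac12,2],\qquad \vartheta^0=1,\qquad x_0\sim N(0,\tfrac12).
\]
Then $x$ is a stationary Ornstein-Uhlenbeck process, and A1--A4 hold. For an observed path $y$ the objective function is quadratic, and its minimizer is the point of $\Theta$ nearest to
\[
R_n(y)=-\frac{\sum_ky(t_k)\Delta_ky}{\sum_ky(t_k)^2\Delta_kt}
=\frac{y(0)^2-y(T)^2+\sum_k(\Delta_ky)^2}{2T[\bar y]_n^2}.
\]

\emph{The order of the limits.} Fix $\mu$ and use equal steps $h=T/(n-1)$. The pair $(x^\mu,\dot x^\mu)$ solves a stable linear system, so it differs from the stationary ergodic Gaussian solution by an exponentially decaying term. Thus $[x^\mu]_n^2\to1/2$ and $[\dot x^\mu]_n^2\to1/(2\mu)$ a.s. The Cauchy-Schwarz inequality gives
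\[
\sum_k(\Delta_kx^\mu)^2\le hT[\dot x^\mu]_n^2,\qquad
[x^\mu-\bar x^\mu]_n\le h[\dot x^\mu]_n.
\]
It follows that a.s.\ $\limsup_nR_n(x^\mu)\le0$, and so $\vartheta_n^\mu=1/2$ for all large $n$. Taking $\mu=1,\frac12,\frac13,\dots$, we see that consistency fails both for the reversed order and for an unrestricted joint limit. Bias of this kind under very frequent sampling is known for multiscale diffusions \cite{PPS}.

\emph{The mesh.} For large $n$, observe at the integers in $[0,T]$ and at $T$, and place all remaining times in $(0,1)$. We have $\E(x(t+s)-x(t))^2=1-e^{-s}\le s$. Hence the boundary terms and the steps shorter than $1$ contribute amounts bounded in $L^1$ to the numerator and denominator of the last expression for $R_n(x)$. The ergodic theorem for the autoregressive sequence $x(1),x(2),\dots$ then gives
\[
R_n(x)\to\frac{\E(x(1)-x(0))^2}{2\,\E x_0^2}=1-e^{-1}\qquad\mbox{in probability}.
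\]
This number lies in $\Theta$, so $\lim_{\mu\to0}\vartheta_n^\mu$ tends in probability to $1-e^{-1}\ne\vartheta^0$. Therefore \eqref{mesh} cannot simply be omitted.

\end{document}
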